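\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar{x}}
\def\O{\Omega}
\def\ph{\varphi}
\def\emp{\emptyset}
\def\cc{\mathfrak c}
\def\dd{\mathfrak d}
\def\h{\hfill$\square$\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf EXTREMALITY AND SEPARATION OF CONVEX SETS\\ WITHOUT COMPLETENESS}
\end{center}
\begin{center}
Claude\\
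Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We construct, in ZFC, an infinite-dimensional inner product space in which the exact extremal principle holds for all closed convex sets, with no interiority or normal compactness assumption. In this space any two disjoint closed convex sets can be separated, every boundary point of a closed convex set is a support point, and the sum and intersection rules hold under the basic qualification condition of the finite-dimensional theory. Thus the Bishop-Phelps theorem on support points does not characterize completeness, although by a theorem of Fonf it does so among separable spaces. We also prove that a Banach space of density at most the continuum has a dense hyperplane satisfying the Bishop-Phelps theorem if and only if it is not weakly compactly generated.}

\section{Introduction}

{\em Convex separation} takes its simplest form in finite dimensions. If two convex sets in $\R^n$ can be made disjoint by arbitrarily small translations, then a hyperplane separates them. Supporting hyperplanes, normal cone calculus, and Fenchel duality all follow from this fact; see \cite{r}. The statement fails in $\ell_2$ even for disjoint closed convex sets \cite{t}, and infinite-dimensional theory compensates for this by {\em interiority} or {\em normal compactness} assumptions; see \cite{m,z}.

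Mordukhovich and Nam \cite{mn} based convex calculus on the translation property just described, which they called {\em set extremality}. Their aim was a theory that does not depend on completeness. They proved that an extremal pair of convex sets can be separated when the difference of the sets has nonempty interior, and they asked whether this assumption can be relaxed. Their own relaxation \cite[Theorem~2.5]{mn} returns to Banach spaces. It gives an approximate extremal principle for all closed convex sets, with the Bishop-Phelps theorem \cite{bp} as a corollary, and the exact principle when one of the sets is {\em sequentially normally compact} (SNC).

The known results suggest that neither completeness nor normal compactness can be removed. Without normal compactness the exact principle fails in every infinite-dimensional separable Banach space \cite[Example~2.23]{m}. Without completeness even support points may be absent. Klee \cite{k} found a bounded closed convex set with no support points in an incomplete space, and Borwein and Tingley \cite{bt} gave general constructions of such {\em supportless} sets. Answering questions of these authors, Fonf \cite{f} proved that every incomplete {\em separable} normed space contains one. More recently, Wachsmuth \cite{w} gave a single function on an incomplete space that violates several main theorems of convex analysis. To the best of our knowledge, no incomplete normed space was known to satisfy the Bishop-Phelps theorem on support points, and no infinite-dimensional normed space was known in which all disjoint closed convex sets can be separated.

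Our main result, Theorem~\ref{main}, shows that both assumptions can be absent at once:
\begin{quote}
{\em There is an incomplete inner product space in which two nonempty closed convex sets form an extremal system if and only if they can be separated.}
\end{quote}
The space is dense in the Hilbert space of density continuum, and its construction uses no axioms beyond ZFC. Separation is understood as in \cite{mn}, so the hyperplane may contain both sets. Remark~\ref{sharp} shows that this is unavoidable, and that under the continuum hypothesis or Martin's axiom the density is the least possible.

In particular, Fonf's theorem does not extend to nonseparable spaces. Our second result, Theorem~\ref{wcg}, determines how far it extends to incomplete spaces of codimension one in their completions. Every dense hyperplane of a {\em weakly compactly generated} (WCG) Banach space contains a supportless set, while every other Banach space of density at most the continuum has a dense hyperplane satisfying the Bishop-Phelps theorem.

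Section~2 divides the closed convex sets of an inner product space into two classes and finds a sequence of functionals that detects each set of the second class. Section~3 contains the construction of the space and the main theorem. The calculus rules are derived in Section~4. Section~5 treats dense hyperplanes and is independent of Sections~2--4.

All spaces are real, $\B$ is the closed unit ball, $\B(\ox;\rho):=\ox+\rho\B$, $\N:=\{1,2,\ldots\}$, and $\cc$ is the cardinality of the continuum. Subspaces need not be closed. Closedness, interior, and boundary of a subset of a subspace $X$ refer to the topology of $X$. For a nonempty set $\O\subset X$ and $\ox\in\O$ we put
$$
\sigma_\O(x^*):=\sup_{x\in\O}\la x^*,x\ra,\qquad N(\ox;\O):=\big\{x^*\in X^*\;\big|\;\sigma_\O(x^*)=\la x^*,\ox\ra\big\},
$$
and we call $\ox$ a {\em support point} of $\O$ if $N(\ox;\O)\ne\{0\}$. We use freely the Ekeland variational principle, the Moreau-Rockafellar theorem, and the basic continuity properties of convex functions; see \cite{z}.

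\section{Thick and Thin Convex Sets}

Following \cite{mn}, nonempty subsets $\O_1,\O_2$ of a normed space $X$ form an {\em extremal system} if there are arbitrarily small vectors $a\in X$ with $(\O_1+a)\cap\O_2=\emp$. Equivalently,
\begin{equation}\label{ext}
0\notin\inte(\O_1-\O_2).
\end{equation}
The sets {\em can be separated} if
\begin{equation}\label{sep}
\sup_{x\in\O_1}\la x^*,x\ra\le\inf_{x\in\O_2}\la x^*,x\ra\quad\mbox{for some }\;x^*\in X^*\setminus\{0\}.
\end{equation}
Clearly \eqref{sep} implies \eqref{ext}. We treat the converse separately for two classes of sets.

\begin{Definition}{\bf(thick and thin sets).} A nonempty convex set $\O\subset X$ is {\sc thick} if it contains a set of the form
\begin{equation}\label{disk}
A=c+(L\cap\rho\B),
\end{equation}
where $c\in X$, $\rho>0$, and $L$ is a closed subspace of finite codimension. Otherwise it is {\sc thin}.
\end{Definition}

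Thickness is the property that appears in the description of compactly epi-Lipschitzian convex sets by Borwein, Lucet, and Mordukhovich \cite{blm}. The next lemma and the first part of the proof of Proposition~\ref{thin} are close to their results. We give the arguments in full.

\begin{Lemma}{\bf(separation of thick sets).}\label{thick} Let a convex set $\Lambda\subset X$ contain a set $A$ of the form \eqref{disk}. Then either $\Lambda$ lies in a closed hyperplane, or $\co(A\cup P)$ has nonempty interior for some finite set $P\subset\Lambda$. Consequently, if $0\notin\inte\Lambda$, then $\sigma_\Lambda(x^*)\le0$ for some $x^*\ne0$.
\end{Lemma}
{\bf Proof.} The subspace $\spn(\Lambda-c)$ contains $L$ and hence is closed. If it is proper, then $\Lambda$ lies in a closed hyperplane. Otherwise choose $P=\{y_1,\ldots,y_m\}\subset\Lambda$ so that the vectors $y_i-c$ form a basis of a complement of $L$. This complement is topological, and so the vectors
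$$
c+v+\sum_{i=1}^mt_i(y_i-c)\quad\mbox{with }\;v\in L,\;\;\|v\|<\rho/2,\;\;t_i>0,\;\;\sum_{i=1}^mt_i<1/2
$$
form a nonempty open subset of $\co(A\cup P)$. For the last assertion, in the first case take a nonzero functional that is constant on $\Lambda$ and change its sign if necessary. In the second case apply the classical separation theorem.\h

Fix now a set $\Gamma$ of cardinality $\cc$, and let $H:=\ell_2(\Gamma)$ with unit vectors $e_\gamma$. Besides the Hilbert norm $\|\cdot\|$ we use the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of finitely supported vectors.

\begin{Definition}{\bf(tests).} A {\sc test} is a sequence $g=(g_k)_{k\in\N}$ of finitely supported vectors of $H$ such that $\|g_k\|=1$ and $\|g_k\|_\infty\le1/k$ for all $k$. With a test $g$ we associate the cone
$$
M(g):=\Big\{x\in H\;\Big|\;\sup_{k\in\N}k\la g_k,x\ra<\infty\Big\}.
$$
\end{Definition}

\begin{Proposition}{\bf(tests detect thin sets).}\label{thin} Let $X$ be a dense subspace of $H$, let $\O$ be a thin closed convex subset of $X$, and let $c\in\O$. Then $\O-c\subset M(g)$ for some test $g$.
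\end{Proposition}
{\bf Proof.} Assume that $c=0$, and let $C$ be the closure of $\O\cap\B$ in $H$. This set is convex and weakly compact, and $C\cap X\subset\O$. We claim that for every finite set $\Gamma_0\subset\Gamma$ and every $\ve>0$ there is a finitely supported unit vector $h$ that vanishes on $\Gamma_0$ and satisfies $\sigma_C(h)<\ve$.

Suppose that the claim fails for $\Gamma_0$ and $\ve$. Put $E:=\spn\{e_\gamma|\;\gamma\in\Gamma_0\}$, and let $\pi$ be the orthogonal projection onto $E^\perp$. By continuity, $\sigma_C(h)\ge\ve\|h\|$ for all $h\in E^\perp$. Since $\pi(C)$ is closed and convex, this gives
\begin{equation}\label{proj}
E^\perp\cap\ve\B\subset\pi(C).
\end{equation}
Hence $Y:=\spn C$ satisfies $Y+E=H$, and so $H=Y\oplus E_0$ algebraically for some subspace $E_0\subset E$. The set $(C-C)+(E_0\cap\B)$ is closed, convex, symmetric, and absorbing. By the Baire theorem it is a neighborhood of the origin. The projection onto $E_0$ along $Y$ is therefore bounded, and $Y$ is a closed subspace of finite codimension.

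It also follows from \eqref{proj} that $Y\cap\ve\B\subset C+K$, where $K:=E\cap Y\cap(1+\ve)\B$. Take a polytope $C_0$ with $0\in C_0\subset C$ and $E\cap Y\subset\spn C_0$, a point $c_0$ in its relative interior, and $t>0$ with $K\subset t(C_0-c_0)$. Then
$$
Y\cap\ve\B\subset(1+t)C-tc_0,
$$
so $C$ has nonempty interior relative to $Y$. This interior contains a point $c_1$ of the set $\O\cap\B$, which is dense in $C$. For small $\rho>0$ we obtain $c_1+(Y\cap X\cap\rho\B)\subset C\cap X\subset\O$. Thus $\O$ is thick, a contradiction that proves the claim.

Given $k\in\N$, apply the claim $k^2$ times to get unit vectors $h_1,\ldots,h_{k^2}$ with finite, pairwise disjoint supports and $\sigma_C(h_i)<k^{-2}$. The vector $g_k:=(h_1+\cdots+h_{k^2})/k$ satisfies $\|g_k\|=1$, $\|g_k\|_\infty\le1/k$, and $\sigma_C(g_k)\le1/k$. Hence $g=(g_k)$ is a test with $C\subset M(g)$. Every point of $\O$ is a positive multiple of a point of $C$, and so $\O\subset M(g)$.\h

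\section{Exact Extremal Principle for All Closed Convex Sets}

We are going to build a dense subspace $X\subset H$ whose intersections with any countably many cones $M(g)$ lie in one coordinate hyperplane. Each generator of $X$ will be a series of small multiples of vectors taken from tests. The difficulty is to prevent other generators from cancelling these terms. We control this by the inequality
\begin{equation}\label{holder}
|\la u,v\ra|\le\|u\|_1\|v\|_\infty.
\end{equation}
Say that a unit vector $u$ lies in the {\em window} $[p,q]$ if $\|u\|_\infty\le1/p$ and $\|u\|_1\le q$. By \eqref{holder}, vectors lying in distant windows are almost orthogonal. The first lemma arranges the windows.

Let $\dd$ be the {\em dominating number}, i.e., the least cardinality of a family of functions $\N\to\N$ such that every function $\N\to\N$ is pointwise majorized by one of its members. A diagonal argument gives $\aleph_0<\dd\le\cc$. We identify cardinals with initial ordinals and write $f^n$ for the $n$th iterate of $f$, with $f^0$ the identity. Note that every strictly increasing function $f\colon\N\to\N$ satisfies $f(k)\ge k$.

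\begin{Lemma}{\bf(choice of windows).}\label{windows} Let $D_\xi\colon\N\to\N$, $\xi<\dd$, be strictly increasing. Then there are functions $p_\xi\colon\N\to\N$ such that, with $q_\xi(0):=1$, $q_\xi(n):=D_\xi(p_\xi(n))$, and
$$
\theta_{\xi\eta}(n):=\sum_{l=1}^\infty2^{-l}\min\Big\{1,\frac{q_\xi(n)}{p_\eta(l)},\frac{q_\eta(l)}{p_\xi(n)}\Big\},
$$
the following hold for every $\xi<\dd$ and every finite set $F\subset\dd\setminus\{\xi\}$:
\begin{gather}
p_\xi(n)\ge8^nq_\xi(n-1)\quad\mbox{for all }\;n\in\N,\label{growth}\\
\liminf_{n\to\infty}4^n\sum_{\eta\in F}\theta_{\xi\eta}(n)=0.\label{liminf}
\end{gather}
\end{Lemma}
{\bf Proof.} Observe that \eqref{growth} implies $8^n\le p_\xi(n)\le q_\xi(n)<p_\xi(n+1)$. We use transfinite recursion. Let $\zeta<\dd$, and suppose that the functions $p_\xi$, $\xi<\zeta$, satisfy \eqref{growth}, and also \eqref{liminf} whenever $\{\xi\}\cup F\subset\zeta$. Each of these conditions involves finitely many indices, so this hypothesis persists at limit ordinals. Form a family $\mathcal F$ of functions $\N\to\N$ of the following two types.

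{\bf(a)} For each finite set $F\subset\zeta$, include a function $f$ such that
\begin{equation}\label{typea}
\sum_{\eta\in F}\sum_{l=1}^\infty2^{-l}\min\Big\{1,\frac{q_\eta(l)}{f(Q)}\Big\}\le\frac{4^{-Q-1}}{Q}\quad\mbox{for all }\;Q\in\N.
\end{equation}
It exists by dominated convergence.

{\bf(b)} For each $\xi<\zeta$ and each finite set $F\subset\zeta\setminus\{\xi\}$, use \eqref{liminf} to choose for every $Q\in\N$ first a number $n=n(Q)$ and then a number $f(Q)$ such that
\begin{equation}\label{typeb}
2^n\ge Q^2,\qquad4^n\sum_{\eta\in F}\theta_{\xi\eta}(n)\le\frac1Q,\qquad f(Q)\ge4^nQ\,q_\xi(n),
\end{equation}
and include this function $f$.

Enlarging these functions preserves \eqref{typea} and \eqref{typeb}, so we take them strictly increasing. There are at most $\max\{|\zeta|,\aleph_0\}<\dd$ functions of the form
$$
n\mapsto(f\circ D_\zeta)^n(c)\quad\mbox{with }\;f\in\mathcal F,\;c\in\N.
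$$
Hence some $w\colon\N\to\N$ is pointwise majorized by none of them. Choose the values $p_\zeta(n)\ge w(n)$ successively so that \eqref{growth} holds for $\zeta$. Then every $f\in\mathcal F$ satisfies
\begin{equation}\label{gap}
p_\zeta(m+1)>f\big(q_\zeta(m)\big)\quad\mbox{for infinitely many }\;m.
\end{equation}
Indeed, otherwise $p_\zeta(m+1)\le(f\circ D_\zeta)(p_\zeta(m))$ for all $m$ starting from some $m_0$. This gives $w(n)\le p_\zeta(n)\le(f\circ D_\zeta)^n(p_\zeta(m_0))$ for all $n\in\N$, contrary to the choice of $w$.

It remains to check the instances of \eqref{liminf} that involve $\zeta$. Let $F$ and $f$ be as in (a), take $m$ as in \eqref{gap}, and put $Q:=q_\zeta(m)\ge m$. By \eqref{typea},
$$
4^{m+1}\sum_{\eta\in F}\theta_{\zeta\eta}(m+1)\le\frac1Q,
$$
which proves \eqref{liminf} for the pair $(\zeta,F)$. Next let $\xi$, $F$, and $f$ be as in (b), take $m$ as in \eqref{gap}, and put $Q:=q_\zeta(m)$ and $n:=n(Q)$. By \eqref{typeb},
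$$
\frac{q_\zeta(l)}{p_\xi(n)}\le\frac{Q}{8^n}\le\frac{4^{-n}}Q\;\mbox{ for }\;l\le m,\qquad
\frac{q_\xi(n)}{p_\zeta(l)}\le\frac{q_\xi(n)}{f(Q)}\le\frac{4^{-n}}Q\;\mbox{ for }\;l>m.
$$
Thus $4^n\theta_{\xi\zeta}(n)\le1/Q$, and so $4^n\sum_{\eta\in F\cup\{\zeta\}}\theta_{\xi\eta}(n)\le2/Q$. Both $Q$ and $n$ tend to infinity with $m$. This proves \eqref{liminf} for the pair $(\xi,F\cup\{\zeta\})$ and completes the recursion.\h

\begin{Theorem}{\bf(construction of the space).}\label{space} There is a proper dense subspace $X$ of $H$ with the following property: for every nonempty countable set $\mathcal T$ of tests there is $\beta\in\Gamma$ such that
\begin{equation}\label{key}
x(\beta)=0\quad\mbox{whenever }\;g\in\mathcal T\;\mbox{ and }\;x\in X\cap M(g).
\end{equation}
\end{Theorem}
{\bf Proof.} We divide the argument into four steps.

{\em Step 1: assigning tests to generators.} There are $\cc$ tests, so we can list all nonempty countable sets of tests as $(\mathcal T_\beta)_{\beta\in\Gamma}$. The generators will be indexed by the set $R:=\Gamma\times\N$, whose elements we write as $r=(\gamma_r,m_r)$. Choose pairwise distinct labels $a_r\in\{0,1\}^{\N}$, $r\in R$, and let $a_r|n$ denote the first $n$ terms of $a_r$.

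For each $r\in R$ choose a countable set $S_r\subset\Gamma$ containing $\gamma_r$ and such that $g_k$ is supported in $S_r$ whenever $\beta\in S_r$, $g\in\mathcal T_\beta$, and $k\in\N$. It is obtained from $\{\gamma_r\}$ by adding the required supports countably many times. Let $(g^{r,j})_{j\in\N}$ enumerate, possibly with repetitions, all the tests $g$ and $-g$ with $g\in\mathcal T_\beta$ and $\beta\in S_r$.

Fix strictly increasing functions $d_\xi\colon\N\to\N$, $\xi<\dd$, such that every function $\N\to\N$ is majorized by one of them. Assign to each $r$ a {\em level} $\xi(r)<\dd$ satisfying
\begin{equation}\label{level}
\|g^{r,j}_k\|_1\le d_{\xi(r)}(k)\quad\mbox{whenever }\;j\le k.
\end{equation}

{\em Step 2: the generators.} Put $\Delta_\xi(k):=k\,d_\xi(k)$ and $D_\xi(p):=\Delta_\xi^p(p)$. These functions are strictly increasing. Let $p_\xi$ and $q_\xi$ be given by Lemma~\ref{windows}. For each $n$ fix a bijection
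$$
\iota_n\colon\{0,1\}^n\times\{1,\ldots,n\}\to\{0,1,\ldots,n2^n-1\}.
$$
For $r\in R$ of level $\xi$ and for $j\le n$ define
$$
k(r,n,j):=\Delta_\xi^{\iota_n(a_r|n,\,j)}\big(p_\xi(n)\big),\qquad u(r,n,j):=g^{r,j}_{k(r,n,j)}.
$$
The number $k=k(r,n,j)$ satisfies $k\ge p_\xi(n)\ge8^n\ge j$. Since $n2^n\le p_\xi(n)$, it also satisfies $d_\xi(k)\le\Delta_\xi(k)\le q_\xi(n)$. Together with \eqref{level} this yields
\begin{equation}\label{inwindow}
\|u(r,n,j)\|=1,\qquad\|u(r,n,j)\|_\infty\le1/p_\xi(n),\qquad\|u(r,n,j)\|_1\le q_\xi(n).
\end{equation}
Now set
\begin{equation}\label{gen}
x_r:=e_{\gamma_r}+\sum_{n\ge m_r}4^{-n}\sum_{j=1}^nu(r,n,j),\qquad X:=\spn\{x_r|\;r\in R\}.
\end{equation}
The vector $x_r$ is supported in $S_r$. Since $n4^{-n}\le2^{-n}$, we have $\|x_r-e_{\gamma_r}\|\le2^{1-m_r}$. Hence the closure of $X$ contains every $e_\gamma$, and $X$ is dense in $H$.

{\em Step 3: absence of cancellation.} Let $x=\sum_{s\in I}\lambda_sx_s$ with $I\subset R$ finite. Fix $r\in I$ and $j\in\N$, and write $\xi:=\xi(r)$ and $u_n:=u(r,n,j)$. We claim that
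\begin{equation}\label{coef}
4^n\la u_n,x\ra\to\lambda_r\quad\mbox{along some sequence of indices }\;n\to\infty.
\end{equation}
Take $n\ge\max\{j,m_r\}$ so large that the strings $a_s|n$, $s\in I$, are distinct. Let us first show that, for $s\in I$ and $i\le l$,
\begin{equation}\label{same}
|\la u_n,u(s,l,i)\ra|\le8^{-n}\quad\mbox{if }\;\xi(s)=\xi\;\mbox{ and }\;(s,l,i)\ne(r,n,j).
\end{equation}
By \eqref{holder} and \eqref{inwindow}, the left-hand side is at most $q_\xi(n-1)/p_\xi(n)$ if $l<n$, and at most $q_\xi(n)/p_\xi(n+1)$ if $l>n$. In both cases \eqref{growth} applies. If $l=n$, then $\iota_n(a_s|n,i)\ne\iota_n(a_r|n,j)$. Hence the smaller $k$ and the larger $k'$ of the numbers $k(r,n,j)$ and $k(s,n,i)$ satisfy $k'\ge k\,d_\xi(k)$. Now \eqref{holder} and \eqref{level} give the bound $d_\xi(k)/k'\le1/k\le8^{-n}$. This proves \eqref{same}.

If $s\in I$ has level $\eta\ne\xi$, then \eqref{holder} and \eqref{inwindow} give instead
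$$
|\la u_n,u(s,l,i)\ra|\le\min\Big\{1,\frac{q_\xi(n)}{p_\eta(l)},\frac{q_\eta(l)}{p_\xi(n)}\Big\}.
$$
Moreover, $|\la u_n,e_\gamma\ra|\le8^{-n}$ for all $\gamma$. Inserting these estimates into \eqref{gen} and using $l4^{-l}\le2^{-l}$, we get for $s\in I$ that
\begin{align*}
|\la u_n,x_r\ra-4^{-n}|&\le2\cdot8^{-n},\\
|\la u_n,x_s\ra|&\le2\cdot8^{-n}&&\mbox{if }\;s\ne r\;\mbox{ and }\;\xi(s)=\xi,\\
|\la u_n,x_s\ra|&\le8^{-n}+\theta_{\xi\eta}(n)&&\mbox{if }\;\xi(s)=\eta\ne\xi.
\end{align*}
Thus \eqref{coef} follows from \eqref{liminf} with $F:=\{\xi(s)|\;s\in I\}\setminus\{\xi\}$.

{\em Step 4: proof of \eqref{key}.} Given $\mathcal T$, choose $\beta$ with $\mathcal T_\beta=\mathcal T$. Let $g\in\mathcal T$, and let $x=\sum_{s\in I}\lambda_sx_s$ satisfy $x(\beta)\ne0$. Then there is $r\in I$ with $\lambda_r\ne0$ and $\beta\in S_r$. By Step~1 we have $g^{r,j}=({\rm sign}\,\lambda_r)g$ for some $j$. It follows from \eqref{coef} that for infinitely many $n$ the index $k=k(r,n,j)\ge8^n$ satisfies
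$$
k\la g_k,x\ra\ge8^n\cdot4^{-n}|\lambda_r|/2=2^{n-1}|\lambda_r|.
$$
Hence $x\notin M(g)$, which proves \eqref{key}. Finally, $e_\beta$ belongs to every cone $M(g)$. So \eqref{key} shows that $e_\beta\notin X$, and $X$ is a proper subspace.\h

We can now prove the main result of the paper.

\begin{Theorem}{\bf(exact extremal principle without qualification conditions).}\label{main} The incomplete inner product space $X$ of Theorem~{\rm\ref{space}} has the following properties:

{\bf(i)} Nonempty closed convex sets $\O_1,\O_2\subset X$ form an extremal system if and only if they can be separated. If $\ox\in\O_1\cap\O_2$, this is further equivalent to
$$
N(\ox;\O_1)\cap\big(-N(\ox;\O_2)\big)\ne\{0\}.
$$

{\bf(ii)} Any two disjoint nonempty closed convex subsets of $X$ can be separated.

{\bf(iii)} For any countably many thin closed convex subsets of $X$ there is a nonzero $x^*\in X^*$ that is constant on each of them.

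{\bf(iv)} Every closed convex subset of $X$ either has nonempty interior or lies in a closed hyperplane.
\end{Theorem}
{\bf Proof.} We begin with (iii). Given thin closed convex sets $\O_i$, pick $c_i\in\O_i$ and use Proposition~\ref{thin} to find tests $g^i$ with $\O_i-c_i\subset X\cap M(g^i)$. Theorem~\ref{space} provides $\beta\in\Gamma$ such that the functional $x\mapsto x(\beta)$ is constant on each $\O_i$. It is nonzero on $X$ because $X$ is dense in $H$.

To prove (i), let $\O_1,\O_2$ satisfy \eqref{ext}. If one of them is thick, then so is $\O_1-\O_2$, and \eqref{sep} follows from Lemma~\ref{thick}. If both are thin, then \eqref{sep} holds for the functional given by (iii) or for its negative. The converse implication and the normal cone reformulation of \eqref{sep} are immediate from the definitions.

Disjoint sets satisfy \eqref{ext}, so (ii) follows from (i). Assertion (iv) follows from Lemma~\ref{thick} for thick sets and from (iii) for thin ones.\h

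\begin{Corollary}{\bf(Bishop-Phelps theorem in an incomplete space).}\label{bp} Every boundary point of a closed convex set $\O$ in the space $X$ of Theorem~{\rm\ref{space}} is a support point of $\O$. In particular, there is an incomplete normed space in which every nonempty bounded closed convex set has a support point.
\end{Corollary}
{\bf Proof.} If $\ox$ is a boundary point of $\O$, then the sets $\O$ and $\{\ox\}$ satisfy \eqref{ext}. Apply Theorem~\ref{main}(i).\h

\begin{Remark}{\bf(sharpness).}\label{sharp} {\rm Let $\mathfrak b$ be the least cardinality of a family of functions $\N\to\N$ that are not all eventually majorized by a single function. Then $\mathfrak b$ is uncountable, and $\mathfrak b=\cc$ under the continuum hypothesis or Martin's axiom; see \cite{b}.

{\bf(i)} Theorem~\ref{main}(i) fails in every infinite-dimensional normed space $Y$ having a dense subset $S$ of cardinality less than $\mathfrak b$. The argument is the one used for a theorem of Saxon and S\'anchez Ruiz in \cite[Corollary~11]{fkls}. The Josefson-Nissenzweig theorem gives unit functionals $y^*_k$ converging pointwise to zero on $Y$. As $|S|<\mathfrak b$, we may pass to a subsequence such that each $y\in S$ satisfies $|\la y^*_k,y\ra|\le1/k$ for all large $k$. The closed convex symmetric set
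$$
\O:=\big\{y\in Y\;\big|\;|\la y^*_k,y\ra|\le1/k\;\mbox{ for all }\;k\big\}
$$
has empty interior and dense span. Hence $\O$ and $\{0\}$ are extremal and cannot be separated.

{\bf(ii)} In no infinite-dimensional normed space can Theorem~\ref{main}(i) hold with {\em proper} separation, where the hyperplane may not contain both sets. It suffices to apply (i) to an infinite-dimensional separable closed subspace.}
\end{Remark}

\begin{Remark}{\bf(related constructions).} {\rm Dense subspaces of nonseparable Hilbert spaces spanned by perturbed unit vectors were used by H\'ajek and Russo \cite{hr}, who obtained under the continuum hypothesis one with no uncountable biorthogonal system. For symmetric sets, Theorem~\ref{main}(iv) says that every dense subspace of $X$ is barrelled; see \cite{kst} for related examples among locally convex spaces. The near orthogonality of flat vectors of very different lengths is familiar from the work of Maurey and Rosenthal \cite{mr}. Recursions along a dominating family and labelling by branches of the binary tree are standard in set theory; see \cite{b}. In our proof the recursion keeps apart generators of different levels, and the labels keep apart generators of the same level. This is what allows us to handle $\cc$ generators without assuming $\dd=\cc$.}
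\end{Remark}

\section{Sum and Intersection Rules}

Throughout this section $X$ is the space of Theorem~\ref{space}. We write $f^*$ for the Fenchel conjugate and $\partial f$ for the subdifferential of a proper convex function $f\colon X\to(-\infty,\infty]$.

\begin{Theorem}{\bf(conjugate and subdifferential sum rules).}\label{sum} Let $f_1,f_2$ be proper, convex, and lower semicontinuous functions on $X$ whose domains cannot be separated. Then
\begin{equation}\label{conj}
(f_1+f_2)^*(x^*)=\min_{y^*\in X^*}\big\{f_1^*(y^*)+f_2^*(x^*-y^*)\big\}\quad\mbox{for all }\;x^*\in X^*,
\end{equation}
and $\partial(f_1+f_2)(\ox)=\partial f_1(\ox)+\partial f_2(\ox)$ for all $\ox\in\dom f_1\cap\dom f_2$.
\end{Theorem}
{\bf Proof.} Pick $c_i\in\dom f_i$ and consider the closed convex sets $C_i:=\{x|\;f_i(x)\le f_i(c_i)+1\}$. For each $x\in\dom f_i$ we have $c_i+t(x-c_i)\in C_i$ when $t>0$ is small. Hence a linear functional that is constant on $C_i$ is constant on $\dom f_i$. If both sets $C_i$ were thin, Theorem~\ref{main}(iii) would therefore separate the domains. By symmetry we may suppose that $C_1$ contains a set $A$ of the form \eqref{disk}.

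The convex set $\Lambda:=\dom f_1-\dom f_2$ contains $A-c_2$. Since the domains cannot be separated, Lemma~\ref{thick} shows that $0\in\inte\Lambda$ and that $U:=\co((A-c_2)\cup P)$ has nonempty interior for some finite $P\subset\Lambda$. Fix $x^*\in X^*$ and define the convex function
$$
v(y):=\inf_{x\in X}\big\{f_1(x+y)+f_2(x)-\la x^*,x\ra\big\},\quad y\in X.
$$
Then $v<\infty$ on $\Lambda$ and $v(0)=-(f_1+f_2)^*(x^*)$. Taking $x=c_2$ shows that $v$ is bounded above on $A-c_2$, and hence on $U$.

The inequality ``$\le$'' in \eqref{conj} always holds, so there is nothing to prove if $v(0)=-\infty$. Otherwise $v$ is finite at an interior point of its domain and bounded above on a nonempty open set. It is thus proper and continuous at $0$, and there is $y^*\in\partial v(0)$. This means that
$$
\la y^*,z\ra-f_1(z)+\la x^*-y^*,x\ra-f_2(x)\le-v(0)\quad\mbox{for all }\;x,z\in X.
$$
Taking the supremum over $x$ and $z$ proves \eqref{conj}.

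Now let $x^*\in\partial(f_1+f_2)(\ox)$, and let $y^*$ attain the minimum in \eqref{conj}. Then
$$
\big[f_1(\ox)+f_1^*(y^*)-\la y^*,\ox\ra\big]+\big[f_2(\ox)+f_2^*(x^*-y^*)-\la x^*-y^*,\ox\ra\big]=0.
$$
Both brackets are nonnegative, so both vanish. Hence $y^*\in\partial f_1(\ox)$ and $x^*-y^*\in\partial f_2(\ox)$. The reverse inclusion in the sum rule is obvious.\h

\begin{Corollary}{\bf(normal cones and support functions of intersections).}\label{inter} Let $\O_1,\O_2\subset X$ be closed convex sets satisfying the basic qualification condition
\begin{equation}\label{bqc}
N(\ox;\O_1)\cap\big(-N(\ox;\O_2)\big)=\{0\}
\end{equation}
at some point $\ox\in\O_1\cap\O_2$. Then for all $x\in\O_1\cap\O_2$ and $x^*\in X^*$ we have
\begin{align*}
N(x;\O_1\cap\O_2)&=N(x;\O_1)+N(x;\O_2),\\
\sigma_{\O_1\cap\O_2}(x^*)&=\min_{y^*\in X^*}\big\{\sigma_{\O_1}(y^*)+\sigma_{\O_2}(x^*-y^*)\big\}.
\end{align*}
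\end{Corollary}
{\bf Proof.} Condition \eqref{bqc} says that the sets cannot be separated. Apply Theorem~\ref{sum} to their indicator functions.\h

\begin{Remark}{\bf(comparison of qualification conditions).} {\rm The formulas of Corollary~\ref{inter} are obtained in \cite[Theorems~3.1 and~4.1]{mn} under interiority conditions on set differences. Condition \eqref{bqc} alone suffices in $\R^n$, but not in the completion $H$ of $X$. Indeed, two closed subspaces of $H$ with trivial intersection and dense nonclosed sum satisfy \eqref{bqc} and violate the intersection rule. Note also that the hypothesis of Theorem~\ref{sum} holds whenever $\dom f_1-\dom f_2$ is absorbing. This classical condition is sufficient for the sum rule in Banach spaces, but not in general normed spaces \cite{w}.}
\end{Remark}

\section{Support Points in Dense Hyperplanes}

In this section $Z$ is an infinite-dimensional Banach space, and a {\em dense hyperplane} is the kernel of a discontinuous linear functional on $Z$. Recall that $Z$ is WCG if it is the closed span of a weakly compact set. By an {\em independent Cantor set} we mean a linearly independent subset of $Z$ homeomorphic to $\{0,1\}^\N$. The following lemma is a standard application of Mycielski's theorem.

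\begin{Lemma}{\bf(independent Cantor sets).}\label{cantor} Let $\pi\colon P\to Z$ be a continuous mapping of a Polish space. If $\spn\pi(P)$ has uncountable dimension, then $\pi(P)$ contains an independent Cantor set.
\end{Lemma}
{\bf Proof.} Remove from $P$ all the open sets whose images span a subspace of at most countable dimension. By the Lindel\"of property, the remainder $P_0$ is nonempty, and the image of each nonempty relatively open subset of $P_0$ spans a subspace of uncountable dimension. Hence $P_0$ is a perfect Polish space, and for each $n$ the set $G_n$ of $n$-tuples with linearly independent images is open and dense in $P_0^n$. Mycielski's theorem \cite[Theorem~19.1]{ke} states that there is then a Cantor set in $P_0$ whose $n$-tuples of distinct points belong to $G_n$ for all $n$. Its image is the required set.\h

The key step is that a failure of weak compactness forces a convex set to have many support points. The functionals $z^*_k$ in the proof are of the kind used for James' theorem \cite{j}. Here they serve to produce a point where a supremum is attained.

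\begin{Theorem}{\bf(support points in the absence of weak compactness).}\label{many} Let $\ox$ be a boundary point of a closed convex set $K\subset Z$, and suppose that $K\cap\B(\ox;1)$ is not weakly compact. Then for each $\rho>0$ the ball $\B(\ox;\rho)$ contains an independent Cantor set of support points of $K$.
\end{Theorem}
{\bf Proof.} Assume that $\ox=0$. We first reduce to the separable case. By the Eberlein-\v Smulian theorem, $K\cap\B$ contains a sequence with no weakly convergent subsequence. Choose a separable closed subspace $S$ that contains this sequence, contains a sequence from $Z\setminus K$ converging to $0$, and satisfies
$$
\dist(x;K\cap S)=\dist(x;K)\quad\mbox{for all }\;x\in S.
$$
To get the last property, take the closure of an increasing union of separable subspaces, each containing minimizing sequences in $K$ for a countable dense subset of the preceding one. If a unit functional $s^*\in S^*$ is normal to $K\cap S$ at $x$, then $\la s^*,v\ra\le\dist(x+v;K)$ for all $v\in S$. The right-hand side is convex in $v$ and at most $\|v\|$. By the Hahn-Banach theorem, $s^*$ extends to $Z$ with the same inequality, and the extension belongs to $N(x;K)$. Thus support points of $K\cap S$ in $S$ are support points of $K$, and we may suppose that $Z$ is separable.

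The weak$^*$ closure of $K\cap\B$ in $Z^{**}$ contains a point $x^{**}\notin Z$. Put $\mu:=2/\dist(x^{**};Z)\ge2$, and decrease $\rho$ so that $\mu\rho\le1/4$. Consider the pairs $(x,x^*)$ with $x\in K\cap\rho\B$, $x^*\in N(x;K)$, and $0<\|x^*\|\le1$. They form a Polish space in the product of the norm and weak$^*$ topologies. By Lemma~\ref{cantor} it suffices to find, for a given subspace $E$ of countable dimension, a support point of $K$ in $\rho\B\setminus E$.

Separating $K$ from an exterior point close to $0$, we find a unit functional $y^*$ with $\sigma_K(y^*)\le\rho/8$. Pick $z\in\B$ with $\la y^*,z\ra>1/2$. Enlarging $E$, suppose that it is dense and is the union of finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ with $z\in E_1$. The restriction of $x^{**}$ to $E_k^\perp$ has norm $\dist(x^{**};E_k)\ge2/\mu$. Hence there are functionals
$$
z^*_k\in E_k^\perp\quad\mbox{with }\;\|z^*_k\|\le\mu\;\mbox{ and }\;\la x^{**},z^*_k\ra=1.
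$$
They converge to zero in the weak$^*$ topology. Therefore the convex Lipschitz function
$$
\ph(x):=\sup_{k\in\N}\Big(\frac{\rho}{32k}-\la z^*_k,x\ra\Big),\quad x\in Z,
$$
is nonnegative. The function $\psi:=\ph-\frac14y^*$ satisfies $\psi(0)=\rho/32$ and $\psi\ge-\rho/32$ on $K$. The Ekeland principle gives a point $\hat x\in K\cap\rho\B$ that minimizes $\psi+\frac1{16}\|\cdot-\hat x\|$ over $K$. By the Moreau-Rockafellar theorem there are $z^*\in-\partial\ph(\hat x)$ and $e^*$ with $\|e^*\|\le1/16$ such that
$$
x^*:=z^*+\tfrac14y^*+e^*\in N(\hat x;K).
$$
Since $\ph$ is constant along lines parallel to $z$, we have $\la z^*,z\ra=0$. Hence $\la x^*,z\ra>1/8-1/16>0$, and $\hat x$ is a support point of $K$.

Suppose that $\ph(\hat x)>0$. The affine functions defining $\ph$ have a common Lipschitz constant, and their values at $\hat x$ tend to zero. So near $\hat x$ the function $\ph$ is the maximum of finitely many of them, and $z^*$ is a finite convex combination of the functionals $z^*_k$. In particular, $\la x^{**},z^*\ra=1$ and $\|z^*\|\le\mu$. As $x^{**}$ lies in the weak$^*$ closure of $K$ and $\|x^{**}-\hat x\|\le2$, we get
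$$
0\ge\la x^{**}-\hat x,x^*\ra\ge1-\mu\rho-2\Big(\frac14+\frac1{16}\Big)\ge\frac18,
$$
which is absurd. Thus $\ph(\hat x)=0$. It follows that $\la z^*_k,\hat x\ra>0$ for every $k$, and so $\hat x\notin E$.\h

\begin{Theorem}{\bf(Bishop-Phelps theorem in dense hyperplanes).}\label{wcg} Let $Z$ have density at most $\cc$. Then the following assertions are equivalent:

{\bf(i)} $Z$ is not weakly compactly generated.

{\bf(ii)} $Z$ has a dense hyperplane in which the support points of every closed convex set are dense in its boundary.

{\bf(iii)} $Z$ has a dense hyperplane in which every nonempty bounded closed convex set has a support point.

The implications {\rm(ii)}$\Longrightarrow${\rm(iii)}$\Longrightarrow${\rm(i)} hold with no restriction on the density.
\end{Theorem}
{\bf Proof.} Assume (i). We have $|Z|=\cc$, and every compact subset of $Z$ is the closure of a countable set. Hence we can list all the independent Cantor sets as $(P_\alpha)_{\alpha<\cc}$. Fix $e\ne0$ and choose recursively
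$$
y_\alpha\in P_\alpha\setminus\spn\big(\{e\}\cup\{y_\beta|\;\beta<\alpha\}\big),
$$
which is possible because $P_\alpha$ consists of $\cc$ independent vectors. There is a subspace $Y$ of codimension one that contains every $y_\alpha$ but not $e$. By the Baire theorem and Lemma~\ref{cantor}, applied in an infinite-dimensional separable closed subspace, every ball of $Z$ contains an independent Cantor set. Thus $Y$ is dense.

Let $\ox$ be a boundary point of a closed convex set $\O\subset Y$, and let $K$ be the closure of $\O$ in $Z$. Then $\O=K\cap Y$, and $\ox$ is a boundary point of $K$. By the density of $Y$, each support point of $K$ lying in $Y$ is a support point of $\O$. If $K\cap\B(\ox;1)$ is weakly compact, then its closed span is a proper subspace containing $K$, and $\ox$ itself is a support point. Otherwise Theorem~\ref{many} shows that every ball centered at $\ox$ contains a set $P_\alpha$ of support points of $K$, and hence the support point $y_\alpha$ of $\O$. This proves (ii).

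The implication (ii)$\Longrightarrow$(iii) holds because a nonempty bounded set has nonempty boundary.

To prove (iii)$\Longrightarrow$(i), suppose that $Z$ is WCG, and let $Y=\ker\phi$ be any dense hyperplane. By the Amir-Lindenstrauss theorem \cite{al}, there is a bounded, injective, weak$^*$-to-weak continuous linear operator from $Z^*$ into some space $c_0(J)$. Its coordinate functionals form a bounded set $D\subset Z$ with dense span such that
\begin{equation}\label{null}
\big\{d\in D\;\big|\;|\la x^*,d\ra|>\ve\big\}\;\mbox{ is finite for all }\;x^*\in Z^*\;\mbox{ and }\;\ve>0.
\end{equation}
Choose $z_n\to0$ with $\phi(z_n)\to\infty$. Enlarging $D$, we may assume that it is symmetric and contains every $z_n$. For each $d\in D$ choose $n(d)$ so that the vector $a_d:=d+\frac14z_{n(d)}$ satisfies $\phi(a_d)>0$. Let $K$ be the closed convex hull in $Z$ of the bounded set $\{a_d|\;d\in D\}$.

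Take $x^*\ne0$ and put $s:=\sigma_D(x^*)>0$. Since $|\la x^*,z_n\ra|\le s$ for all $n$, we have
\begin{equation}\label{lower}
\sigma_K(x^*)\ge\tfrac34\sigma_D(x^*).
\end{equation}
The set $D_0:=\{d\in D|\;\la x^*,d\ra>s/4\}$ is finite by \eqref{null}, and $\la x^*,a_d\ra\le s/2\le\sigma_K(x^*)-s/4$ for $d\notin D_0$. Let $x^*$ attain its supremum over $K$ at $x$. In any sequence of convex combinations of the vectors $a_d$ converging to $x$, the total weight of the indices outside $D_0$ must tend to zero. Hence $x\in\co\{a_d|\;d\in D_0\}$, and so $\phi(x)>0$. Thus $K$ has no support points in $Y$.

By \eqref{lower}, the set $K$ contains $\frac34D$ and, in particular, the points $\pm\frac34z_n$. Given $x\in K\setminus Y$, choose the sign opposite to that of $\phi(x)$. For large $n$ the segment from $x$ to $\pm\frac34z_n$ meets $Y$, and the intersection points converge to $x$ because $\phi(z_n)\to\infty$. So the bounded closed convex subset $\O:=K\cap Y$ of $Y$ is dense in $K$. Any support point of $\O$ would then be a support point of $K$ lying in $Y$. Hence $\O$ has none, and (iii) fails.\h

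\begin{Remark}{\bf(comparison with Fonf's theorem).} {\rm The last part of the proof follows the idea, present in the constructions of \cite{k,bt,f}, of keeping the support points of the closure outside the given subspace. For dense hyperplanes it extends Fonf's theorem from separable spaces to all WCG spaces. The hyperplane in the first part is a linear version of a Bernstein set. It shows that, for densities up to $\cc$, no further extension is possible. For example, $\ell_\infty$, $L_\infty[0,1]$, and $\ell_1(\omega_1)$ have dense hyperplanes satisfying the Bishop-Phelps theorem. A Hilbert space has no such hyperplane, although $H$ has the smaller dense subspace of Corollary~\ref{bp}. We do not know whether the density restriction can be removed from the implication (i)$\Longrightarrow$(ii).}
\end{Remark}

\small
\begin{thebibliography}{99}

\bibitem{al} Amir, D., Lindenstrauss, J.: The structure of weakly compact sets in Banach spaces. Ann. of Math. 88, 35--46 (1968)

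\bibitem{bp} Bishop, E., Phelps, R.R.: The support functionals of a convex set. In: Convexity, Proc. Sympos. Pure Math. 7, pp.\ 27--35. Amer. Math. Soc., Providence, RI (1963)

\bibitem{b} Blass, A.: Combinatorial cardinal characteristics of the continuum. In: Handbook of Set Theory, pp.\ 395--489. Springer, Dordrecht (2010)

\bibitem{blm} Borwein, J.M., Lucet, Y., Mordukhovich, B.S.: Compactly epi-Lipschitzian convex sets and functions in normed spaces. J. Convex Anal. 7, 375--393 (2000)

\bibitem{bt} Borwein, J.M., Tingley, D.W.: On supportless convex sets. Proc. Amer. Math. Soc. 94, 471--476 (1985)

\bibitem{fkls} Ferrando, J.C., K\c akol, J., L\'opez-Pellicer, M., \'Sliwa, W.: On the separable quotient problem for Banach spaces. arXiv:1709.09646 (2017)

\bibitem{f} Fonf, V.P.: On supportless convex sets in incomplete normed spaces. Proc. Amer. Math. Soc. 120, 1173--1176 (1994)

\bibitem{hr} H\'ajek, P., Russo, T.: On densely isomorphic normed spaces. arXiv:1910.01527 (2019)

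\bibitem{j} James, R.C.: Weakly compact sets. Trans. Amer. Math. Soc. 113, 129--140 (1964)

\bibitem{kst} K\c akol, J., Saxon, S.A., Todd, A.R.: Barrelled spaces with(out) separable quotients. Bull. Aust. Math. Soc. 90, 295--303 (2014)

\bibitem{ke} Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)

\bibitem{k} Klee, V.L.: Extremal structure of convex sets. II. Math. Z. 69, 90--104 (1958)

\bibitem{mr} Maurey, B., Rosenthal, H.P.: Normalized weakly null sequence with no unconditional subsequence. Studia Math. 61, 77--98 (1977)

\bibitem{m} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I: Basic Theory. Springer, Berlin (2006)

\bibitem{mn} Mordukhovich, B.S., Nam, N.M.: Extremality of convex sets with some applications. arXiv:1608.07726 (2016)

\bibitem{r} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton, NJ (1970)

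\bibitem{t} Tukey, J.W.: Some notes on the separation of convex sets. Portugaliae Math. 3, 95--102 (1942)

\bibitem{w} Wachsmuth, G.: A convex, finite and lower semicontinuous function with empty subdifferential. arXiv:2409.18650 (2024)

\bibitem{z} Z\u{a}linescu, C.: Convex Analysis in General Vector Spaces. World Scientific, Singapore (2002)

\end{thebibliography}
\end{document}
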